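# Steiner Network LPs for Eulerian Digraphs Have Constant Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Jain's Steiner network problem in directed graphs, when the solution must be Eulerian and an edge may be bought any number of times. For arbitrary nonnegative costs and arbitrary pairwise edge-connectivity requirements, we show that the integrality gap of the cut LP is bounded by an absolute constant. Asymmetric TSP is the case where all requirements equal 1. The proof uses the recent strong thin tree theorem and is nonconstructive. It gives a constant factor estimate of the optimum in polynomial time, but not a polynomial-time rounding. We also show that the gap is $\Omega(\log n)$ for crossing supermodular requirements, and for mixed graphs in which the directed edges alone must be Eulerian.

## 1 Introduction

Jain [10] proved that the cut LP of the undirected Steiner network problem has integrality gap at most 2, whatever connectivity each pair of vertices requires. This fails in digraphs, already for Steiner trees. The directed versions of Jain's theorem in [14, 6] therefore restrict the requirement function to be crossing supermodular, which excludes general pairwise requirements.

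This paper keeps the pairwise requirements and restricts the network instead. It must be Eulerian, that is, a union of closed routes. We prove that a constant integrality gap is then restored, provided edges can be repeated.

### Previous Work

Melkonian and Tardos [14] give a factor 2 approximation for covering a crossing supermodular function by directed edges, and show that iterated rounding achieves factor 4. Gabow [6] improves the latter to the tight factor 3. He also observes that when the edges are undirected the requirement function can be symmetrized, so Jain's theorem applies. That observation is our starting point. An Eulerian digraph also has a symmetric cut function, although its costs can be completely asymmetric.

The difficulty is that one edge of a circulation cannot be rounded up on its own. Even with all requirements equal to 1 we get the asymmetric traveling salesman problem (ATSP). Its constant integrality gap was proved by Svensson, Tarnawski and Végh [18] and improved by Traub and Vygen [19]. Christalla and Traub [3] give a constant factor approximation for the version with several depots.

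For requirements in $\{0,1\}$, Fernandes, Lintzmayer and Moura [4] give an $O(\log n)$-approximation. Larger requirements can be treated one power of two at a time, in the spirit of [7]. This loses a further factor, logarithmic in the largest requirement. We know of no published constant bound for general requirements.

Asadpour et al. [2] showed that a spanning tree that is thin in every cut can be completed cheaply to an Eulerian graph. Anari and Oveis Gharan [1] construct thin trees by lowering effective resistances and applying the theorem of Marcus, Spielman and Srivastava [13]. A recent manuscript of OpenAI [15] builds on [1] to prove the strong thin tree conjecture. We use that theorem.

### Our Results

The main result is Theorem 3.1: with unlimited edge multiplicities, the Eulerian Steiner network LP has integrality gap $O(1)$. The constant does not depend on the graph, the costs or the requirements. The same bound holds for proper functions.

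The constant is large and we do not compute it. Two steps of the proof are existence theorems, Brouwer's theorem and a matrix signing theorem. We leave open whether the rounding can be done in polynomial time.

The proof has two parts. The first uses LP duality to find a vertex set that can be removed from the problem, with a drop in LP value that pays for its requirements. The second rounds the solution inside that set for all requirement values at once. A thin tree alone cannot do this, since it gives no lower bound on large cuts.

For the second part we sign the edges so that every cut is nearly balanced. Together with [15] this gives the halving statement posed as Conjecture 1.3 in [11], which we need only as a tool. We first solve the signing problem for a single metric, and then use a fixed point to pass to all cuts. Auxiliary edges that lower resistance come from [1]. The use of a fixed point follows [15], and repeated halving follows [8, 15].

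Section 2 defines the problem. Section 3 proves the main theorem from a rounding lemma, and Section 4 proves that lemma. Section 5 gives the negative results.

### Terminology

For an edge weighting $x$ and vertex set $X$, let $\rho_x(X)$ and $\delta_x(X)$ be the weights entering and leaving $X$, and let $d_x(X)=\rho_x(X)+\delta_x(X)$. A *circulation* is a weighting $x\ge0$ with $\rho_x(v)=\delta_x(v)$ at every vertex. It has $\rho_x(X)=\delta_x(X)$ for every $X$. An *Eulerian* multigraph is an integral circulation; it need not be connected.

We write $x[U]$ for the restriction of $x$ to edges with both ends in $U$. A set $X$ *splits* $U$ if $U\cap X$ and $U-X$ are both nonempty. The number of vertices is $n$.

## 2 Eulerian Steiner Network Problems

An instance is a digraph $G=(V,E)$, rational costs $c\ge0$, and an integer $r(u,v)\ge0$ for each pair of vertices. We seek a minimum cost Eulerian multigraph, made of copies of edges of $G$, with $r(u,v)$ edge-disjoint $uv$-paths for all $u,v$. Connectivity in an Eulerian graph is symmetric, so we take $r$ symmetric.

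A pair with $r(u,v)>0$ is a *demand*, and its vertices are *terminals*. Let $f(X)=\max\{r(u,v):u\in X,\ v\notin X\}$. The relaxation is

$$(LP)\qquad\begin{array}{lll}\text{minimize}& c\cdot x\\ \text{subject to}&\rho_x(X)\ge f(X)&\emptyset\ne X\subsetneq V\\ &x\text{ a circulation.}\end{array}$$

Its value $LP(r)$ can be computed in polynomial time. Here are some special cases.

(a) For $r\equiv1$ this is the Held–Karp relaxation of ATSP. For $r\in\{0,1\}$ it is the relaxation of the asymmetric Steiner multicycle problem [4].

(b) For symmetric costs it models the undirected Steiner network problem with repeated edges, up to a factor 2.

(c) A function $g:2^V\to\mathbf Z_+$ is *proper* if $g(V)=0$, $g(X)=g(V-X)$, and $g(X\cup Y)\le\max\{g(X),g(Y)\}$ for disjoint $X,Y$. Any bound on the gap of $(LP)$ also holds with $g$ in place of $f$.

To see this, let $x$ be optimum for $g$. Let $r(u,v)$ be the minimum $uv$-cut value in $x$, rounded down. Then $x$ is feasible for $r$, so it suffices to show $g\le f$.

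Suppose $f(X)<g(X)=k$. In a Gomory–Hu tree for $\rho_x$, delete the edges joining $X$ and $V-X$. Both sides of the cut of a deleted edge have $g\le\rho_x<k$. The complement of each resulting component is a disjoint union of such sides, so each component has $g<k$. But $X$ is a disjoint union of components, a contradiction.

Unlimited multiplicities are an essential assumption. With upper bounds on edges, feasibility alone contains the directed Hamiltonian cycle problem.

## 3 Upper Bound for the Integrality Gap

This section proves the main result.

**Theorem 3.1** *There is an absolute constant $C$ such that every feasible Eulerian Steiner network instance, with unlimited edge multiplicities, has an integral solution of cost at most $C\cdot LP(r)$.*

We use the following lemma, proved in Section 4. Edge directions play no role in it.

**Lemma 3.2** *For every $\kappa\in(0,1]$ there is a $K$ with this property. Let $x\ge0$ be a rational edge weighting on a vertex set $B$, with $d_x(X)\ge\kappa$ whenever $X$ splits $B$. Let $\ell\ge0$ be edge lengths. Then some integral $z\ge0$ on the support of $x$ satisfies*
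$$\ell\cdot z\le K\,\ell\cdot x\qquad\text{and}\qquad 2d_x(X)\le d_z(X)\le Kd_x(X)\quad\text{for all }X\subseteq B.$$

Put $\tau=1/100$ and take $K$ for $\kappa=\tau/2$. We prove the theorem with $C=14K$, by induction on the number of terminals. With no terminals there is nothing to buy.

We may assume every vertex is a terminal. Indeed, any vertex of an Eulerian digraph can be split off completely without changing the edge connectivities between the other vertices [5, 9]. Apply this to an integral multiple of an optimum solution. It shows that passing to the shortest path digraph on the terminals does not increase $LP(r)$. Integral solutions map back to $G$ at the same cost.

Fix a rational optimum $x$ and write $\rho=\rho_x$. Express the cut constraints as $d_x(X)\ge2f(X)$ for $f(X)>0$, and let $y_X\ge0$ be their optimum dual variables. As in [18], define lengths
$$\ell(uv)=\sum\{y_X: X\text{ splits }\{u,v\}\}.$$
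By complementary slackness, $y_X>0$ implies $\rho(X)=f(X)$. Also $c$ and $\ell$ differ on the support of $x$ only by vertex potentials. Hence
$$c\cdot w=\ell\cdot w\quad\text{for every circulation $w$ on the support of }x.\tag{1}$$

Let $S$ be a minimal nonempty set with $\rho(S)<\tau$. (Possibly $S=V$.) Every nonempty proper subset of $S$ has $\rho\ge\tau$. No demand is split by $S$, so each demand is *inner* (contained in $S$) or *outer* (disjoint from $S$). Put
$$W=\ell\cdot x[S].$$
We show that dropping the inner demands saves $W/2$, and that they can be satisfied at cost $7KW$.

For $Z\subseteq S$ write $\rho(Z)=b(Z)+\iota(Z)$. Here $b(Z)$ is the weight entering $Z$ from $V-S$, and $\iota(Z)$ is the weight entering from $S-Z$. For any sets $U,X$ we have
$$d_{x[U]}(X)=\rho(U\cap X)+\rho(U-X)-\rho(U).\tag{2}$$

### Dropping the inner demands

Let $\mathcal X$ consist of the sets $X$ that split $S$ and have $y_X>0$. For each one fix a demand $\{s_X,t_X\}$ with $s_X\in X$, $t_X\notin X$ and requirement $f(X)$.

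**Lemma 3.3** *For $X\in\mathcal X$ the demand $\{s_X,t_X\}$ is inner. If $U$ contains this demand, then the edges that cross $X$ and do not lie inside $U$ weigh at most $\rho(U)$. Furthermore $W\ge(2-\tau)\sum_{X\in\mathcal X}y_X$.*

**Proof:** If the demand is outer then $\rho(X\cup S)\ge f(X)=\rho(X)$. Submodularity gives $\rho(X\cap S)\le\rho(S)<\tau$, contradicting the minimality of $S$.

If $U$ contains the demand then both $U\cap X$ and $U-X$ split it. So (2) gives
$$d_{x[U]}(X)\ge2f(X)-\rho(U)=d_x(X)-\rho(U).$$
This is the second assertion. For the third take $U=S$, and use $W=\sum_{X\in\mathcal X}y_Xd_{x[S]}(X)$. □

**Lemma 3.4** *The outer demands $r'$ satisfy $LP(r')\le LP(r)-W/2$.*

**Proof:** Fix $h\in S$. If $h\in Z\subsetneq S$ then
$$\iota(Z)\ge\tau-b(Z)>b(S-Z).$$
In particular every vertex $v\in S$ reaches $h$ in the support of $x[S]$. Let $p(v)$ be the least $\ell$-length of such a path. Route all the weight entering $S$ onward to $h$ along shortest paths. With $Z_t=\{v\in S:p(v)\le t\}$, the total length of this routing is
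$$\int_0^\infty b(S-Z_t)\,dt\le\int_0^\infty\min\{\tau,\iota(Z_t)\}\,dt.\tag{3}$$

An edge $e$ of $x[S]$ enters $Z_t$ for a set of $t$ of measure at most $\ell(e)$. Hence the values of $t$ with $\iota(Z_t)\ge1/10$ have measure at most $10W$. They contribute at most $W/10$ to (3).

Call the other sets $Z_t$ *light*. Let $L$ consist of the edges inside $S$ that enter some light set. The light sets contribute at most $\sum_{e\in L}x_e\ell(e)$ to (3).

A light set has $\rho<0.11$, so it splits no demand. Given $X\in\mathcal X$, let $Z''$ be the smallest light set containing $s_X$. (The set $S$ is light.) Let $Z'$ be the largest light set not containing $s_X$, or $\emptyset$ if there is none. Then $U=Z''-Z'$ contains $s_X$ and $t_X$, contains no edge of $L$, and has $\rho(U)\le\rho(Z'')+\rho(Z')\le0.22$. Lemma 3.3 now gives
$$\sum_{e\in L}x_e\ell(e)\le0.22\sum_{X\in\mathcal X}y_X\le0.12\,W.$$

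So (3) is at most $W/4$. Symmetrically, the weight leaving $S$ can be supplied from $h$ by paths of total length at most $W/4$. Replace $x[S]$ by these two routings. The result is a circulation $x'$, and (1) gives $c\cdot x'\le c\cdot x-W/2$.

It remains to check feasibility. Let $X$ split an outer demand. By complementing assume $h\in X$. Each edge entering $X\cup S$ either has its head in $X-S$ or has been extended to a path ending at $h$. Thus $\rho_{x'}(X)\ge\rho(X\cup S)$, and $X\cup S$ splits the same demand. □

### Satisfying the inner demands

The weight inside $S$ may run almost entirely one way across some cuts. We must avoid buying edges across these. Call a nonempty set $Z\subsetneq S$ *weak* if $\iota(Z)\le\tau/4$.

**Lemma 3.5** *The weak sets form a chain.*

**Proof:** Suppose $Z,Z'$ are weak and incomparable, and let $Y=Z\cap Z'$. Write $x(A,A')$ for the weight from $A$ to $A'$. The weight leaving $Y$ equals $\rho(Y)$, so
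$$x(Y,Z-Z')+x(Y,Z'-Z)\le b(Y)+x(S-Z,Y)+x(S-Z',Y).$$
Adding the other edges that enter $Z-Z'$ and $Z'-Z$ gives
$$2\tau\le\rho(Z-Z')+\rho(Z'-Z)\le b(S)+\iota(Z)+\iota(Z')<3\tau/2,$$
a contradiction. □

**Lemma 3.6** *Some integral circulation of cost at most $7KW$ satisfies all inner demands.*

**Proof:** Add $\emptyset$ and $S$ to the chain to get $Z_0\subset\dots\subset Z_q$. Call the sets $B_i=Z_i-Z_{i-1}$ *blocks*. The weight from $Z_{i-1}$ to $B_i$ is at most $\rho(Z_{i-1})$. Hence
$$\rho(B_i)\le b(B_i)+\iota(Z_i)+b(Z_{i-1})+\iota(Z_{i-1})\le3\tau/2.$$
So each inner demand lies in one block. By (2), every cut of $x[B_i]$ weighs at least $\tau/2$. Apply Lemma 3.2 to each $x[B_i]$ and let $z$ be the sum of the results.

We complete $z$ to a circulation as in [2]. Hoffman's theorem [17] gives a circulation between $z$ and $z+6Kx[S]$, provided
$$\delta_z(Z)-\rho_z(Z)\le6K\iota(Z)\qquad\text{for all }Z\subseteq S.$$
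If $Z$ is one of the $Z_i$, the left side is 0. Otherwise $\iota(Z)>\tau/4$, and the left side is at most
$$Kd_{x[S]}(Z)\le K(\iota(Z)+\rho(Z))\le K(2\iota(Z)+\tau)\le6K\iota(Z).$$

Thus some circulation on the support of $x[S]$ dominates $z$ and has length at most $7KW$. Since $z$ is integral, a shortest such circulation $w$ can be taken integral. By (1) it costs at most $7KW$.

Finally let $X$ split a demand $\{s,t\}$ in block $B$. Using (2),
$$\rho_w(X)=d_w(X)/2\ge d_{x[B]}(X)\ge2r(s,t)-3\tau/2\ge r(s,t).\qquad\Box$$

The outer demands have fewer terminals. Induction and Lemma 3.4 satisfy them at cost at most $14K(LP(r)-W/2)$. Adding the circulation of Lemma 3.6 proves Theorem 3.1.

## 4 Signing the Edges

This section proves Lemma 3.2. All graphs are undirected.

For a pseudometric $\mu$ on $V$ and a weighted graph $H$, let $\mu(H)$ be the weighted sum of the edge lengths. The cut metric $\mu_S$ gives length 1 to the pairs split by $S$ and length 0 to the others. So $\mu_S(H)$ is the weight of a cut. We take $V=\{1,\dots,n\}$ with $n\ge2$, and let $P$ be the path $1,2,\dots,n$.

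**Theorem 4.1** *There is an absolute constant $A$ such that for any $0<\epsilon\le1/10$, any loopless multigraph $F$ on $V$ has signs $\chi_e=\pm1$ with*
$$\Big|\sum_{e\in F}\chi_e\mu_S(e)\Big|\le A\epsilon\,\mu_S(F)+\epsilon^{-A}\mu_S(P)\qquad\text{for all }S\subseteq V.$$

We quote two results.

**Thin trees** ([15], main theorem). There is an absolute constant $C_0$ such that every $k$-edge connected loopless multigraph $F$ on at least two vertices has a spanning tree $T$ with $\mu_S(T)\le(C_0/k)\mu_S(F)$ for all $S$.

**Matrix signs** (a special case of [12], which refines [13]). If vectors $u_i$ satisfy $\sum u_iu_i^T\preceq I$ and $\|u_i\|\le\alpha$, then some signs $\chi_i$ give $\|\sum\chi_iu_iu_i^T\|\le4\alpha$.

**Proof of Lemma 3.2, from Theorem 4.1:** Let $F$ be $k$-edge connected, with $k$ large. Number the vertices in preorder of a thin tree, so $\mu_S(P)\le(2C_0/k)\mu_S(F)$. Put $a=1/(A+1)$ and apply the theorem with $\epsilon=k^{-a}$. Each sign class then contains a fraction $(1\pm O(k^{-a}))/2$ of every cut. Keep the class of smaller $\ell$-length.

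Start with the multigraph $Mx$ for a suitable large integer $M$, and repeat this step. Let $k_i=M\kappa/2^i$. Stop after $j$ steps, where $k^*\le k_j<2k^*$ for an absolute constant $k^*\ge4$.

While the cuts stay within a factor 2 of $(M/2^i)d_x$, the connectivity after $i$ steps is at least $k_i/2$. The relative errors therefore sum to $O((k^*)^{-a})$. Choose $k^*$ so this sum is at most $1/2$. Then by induction the factor 2 is never exceeded.

The final multigraph has length at most $(k_j/\kappa)\,\ell\cdot x$. Its cuts are within a factor 2 of $(k_j/\kappa)d_x$. So the lemma holds with $K=4k^*/\kappa$. □

The rest of the section proves Theorem 4.1. We will divide the edges into three classes. The first is small enough to be signed arbitrarily. The second has low effective resistance. The third can be replaced by a sparse family of subpaths of $P$, and we treat it first.

### Edges that follow the path

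An *interval* is a set of consecutive vertices. Write $[u,v]$ for the interval with ends $u$ and $v$, in either order. Given a metric $\mu$, let $|I|_\mu$ be the diameter of interval $I$.

**Lemma 4.2** *Fix a metric $\mu$ and $D\ge1$. Suppose each element $e$ of a finite set has a size $s_e$, a vertex $a_e$, and a random vertex $p_e$ that always satisfies $|[a_e,p_e]|_\mu\le s_e$. Suppose every interval $I$ satisfies*
$$\sum_{e:\ s_e\ge|I|_\mu}\Pr(a_e\in I\text{ or }p_e\in I)\le D.$$
*Then some signs give $\big|\sum_e\chi_e\,\mathbf E\,\mu_S(a_ep_e)\big|\le7D\mu_S(P)$ for all $S$.*

**Proof:** For an edge $g$ of $P$, let $\phi_e(g)$ be the probability that $[a_e,p_e]$ contains $g$. Choose the signs in order of nonincreasing size. Let $\Phi=\sum\chi_e\phi_e$, summed over the elements signed so far. We maintain $|\Phi|\le3D$.

Consider the next element $e$. Take the longest interval of diameter at most $s_e$ that ends at $a_e$, and the longest that starts at $a_e$. Let $J$ be their union. Then $\phi_e$ vanishes on edges outside $J$.

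An earlier interval can contain one edge of $J$ and miss another only if it has an end in $J$. So $\Phi$ varies by at most $2D$ on the edges of $J$. If $\Phi\ge0$ on some edge of $J$, put $\chi_e=-1$. The new values on $J$ are at least $-2D-1$. Otherwise put $\chi_e=1$, and the new values on $J$ are at most 1. The bound is maintained.

For a set $Q$ of edges of $P$ define
$$v(Q)=\sum_e\chi_e\Pr([a_e,p_e]\text{ contains an odd number of edges of }Q).$$
It suffices to show $|v(Q)|\le7D|Q|$, since we can take $Q$ to be the edges of $P$ split by $S$. For $|Q|\le1$ this follows from the bound on $\Phi$.

Otherwise choose distinct $g,g'\in Q$ so that the smallest interval $I$ containing both has least diameter $\gamma$. Consider $v(Q)-v(Q-g-g')$. An element with $s_e\ge\gamma$ contributes only when its interval has an end in $I$. These elements contribute at most $D$ in absolute value.

The interval of an element with $s_e<\gamma$ contains at most one edge of $Q$. These elements contribute
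$$\sum_{s_e<\gamma}\chi_e\phi_e(g)+\sum_{s_e<\gamma}\chi_e\phi_e(g').$$
Each sum is a difference of two values taken by $\Phi$, so it has absolute value at most $6D$. Thus removing $g$ and $g'$ changes $v$ by at most $13D$, and induction completes the proof. □

### A packing lemma for curves

Fix a metric $\mu$ on $V$ and embed it isometrically in a normed space. Joining consecutive vertices by segments turns $P$ into a curve of length $\mu(P)$.

Identify each point of the curve with its arc length parameter, so different visits to one location are different points. We still write $\mu$ for the distance between their locations, and $\operatorname{diam}$ means $\mu$-diameter. An *arc* is a closed parameter interval. Let $\hat\mu(s,s')$ be the diameter of the arc from $s$ to $s'$. This is a pseudometric with $\hat\mu\ge\mu$.

A *scale* is an integral power of 2. A *gadget* is a finite union of arcs that has been assigned a scale. The next lemma adapts the nested cores argument of Schul [16].

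**Lemma 4.3** *Let $\sigma$ be $\mu$ or $\hat\mu$, and let $0<\theta\le1$. Suppose a finite family of gadgets satisfies these conditions at every scale $t$.*

*(i) Each gadget of scale $t$ has $\sigma$-diameter at most $401t$.*

*(ii) Any two arcs of scale $t$, in the same or different gadgets, are at $\sigma$-distance at least $\theta t$.*

*(iii) The diameters of the arcs of a gadget $U$ of scale $t$ sum to at least $\operatorname{diam}U+\theta t$.*

*Then the scales of all the gadgets sum to $O(\theta^{-1}\log(2/\theta))\,\mu(P)$.*

**Proof:** Divide the scales into $O(\log(2/\theta))$ classes, so that distinct scales in a class differ by a factor at least $4000/\theta$. Consider one class.

For a gadget $U$ of scale $t$, take its component in the intersection graph of the gadgets of scale at most $t$. The union of this component is the *hull* $U^*$. We claim by induction that the component has no other gadget of scale $t$, and that $U^*$ has $\sigma$-diameter at most $402t$.

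By induction, each component formed by the gadgets of smaller scale is a hull of $\sigma$-diameter at most $\theta t/8$. By (ii) it meets at most one arc of scale $t$. So $U^*$ consists of $U$ and those smaller hulls that meet it, which we call its *children*. The claim follows, and also $\operatorname{diam}U^*\le\operatorname{diam}U+\theta t/4$.

The diameter of an arc of $U$ is at most its length outside the children, plus the diameters of the children it meets. To see this, map the arc to the real line by the distance from one end of a diameter. This map is 1-Lipschitz, and its image is an interval as long as the diameter.

Each child meets only one arc of $U$. So (iii) gives
$$\operatorname{diam}U^*+\tfrac34\theta t\le\text{length}(U-\text{children})+\sum_{\text{children }Y}\operatorname{diam}Y.$$
Sum over all $U$ in the class. The sets $U-\text{children}$ are disjoint, and each hull is a child at most once. Hence $\frac34\theta\sum t\le\mu(P)$. □

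### A plan for one metric

**Definition 4.4** *A* plan *consists of a weighted graph $H$ on $V$ and a partition of $F$ into* paid, dense *and* local *edges. Each dense edge has effective resistance at most $4\epsilon^2$ in $F+H$. Each local edge $e$ has an* anchor *end $a_e$ and a* proxy *vertex $p_e$ for its other end $b_e$. The* bill *of the plan is the weighted graph*
$$\{\text{paid edges}\}+\epsilon H+\{b_ep_e: e\text{ local}\}.$$

**Lemma 4.5** *There is a number $D=\epsilon^{-O(1)}$, $D\ge1$, such that every metric $\mu$ on $V$ has a plan with these properties.*

*(i) $\mu(\text{bill})\le16\epsilon\mu(F)+D\mu(P)$.*

*(ii) Every local edge has $|[a_e,p_e]|_\mu\le6\mu(e)$.*

*(iii) For every interval $I$, at most $D$ local edges with $96\mu(e)\ge|I|_\mu$ have $a_e\in I$ or $p_e\in I$.*

**Proof:** Let $F_t$ be the set of edges with $t\le\mu(e)<2t$. Steps 1–3 are performed for each scale $t$ with $F_t\neq\emptyset$. For such a scale the curve has diameter at least $t$. So any point is the end of an arc of any prescribed diameter up to $t/2$. Lemma 4.3 is always used with $\theta=\epsilon^2/16$.

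*Step 1. Dense edges.* Choose a maximal set of vertices at pairwise distance greater than $\epsilon^2t$. Call them *centers*, and assign each vertex to a center within distance $\epsilon^2t$. This maps $F_t$ to a loopless multigraph on the centers.

While some center has positive degree at most $\epsilon^{-3}$, remove its edges. Call that center *active*, and anchor each removed edge at the end assigned to it. Call the remaining multigraph the *core*.

If the core has $m$ edges, it has at most $2\epsilon^3m$ nonisolated vertices. The effective resistances of its edges sum to at most that number. So at most $2\epsilon m$ of them exceed $\epsilon^2$. Declare those edges paid; their total length is at most $4\epsilon\mu(F_t)$. The other core edges are dense.

For each end of each core edge, add to $H$ an edge of weight $\epsilon^{-2}$ from that end to its center. Over all scales, $\mu(H)\le2\mu(F)$.

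Each core edge is now represented by a path of resistance at most $1+2\epsilon^2$ between centers, and these paths are edge-disjoint. Identifying vertices or adding edges cannot increase resistance. By the triangle inequality, a dense edge has resistance at most $2\epsilon^2+(1+2\epsilon^2)\epsilon^2\le4\epsilon^2$ in $F+H$.

The remaining steps treat the removed edges.

*Step 2. Clusters.* Let $N=\lceil1206/\epsilon^2\rceil$. While some ball of radius $200t$ contains $N$ active centers, deactivate $N$ of them and declare their edges paid.

Form a gadget from each such group, by taking at each center an arc of diameter $\epsilon^2t/3$. The arc diameters sum to at least $402t$, and the gadget has diameter at most $401t$. Arcs at different centers are at distance at least $\epsilon^2t/3$. Lemma 4.3 with $\sigma=\mu$ bounds the total payment, over all scales, by $\epsilon^{-O(1)}\mu(P)$.

Call the removed edges that were not paid *survivors*. With $R=\lceil N\epsilon^{-3}\rceil$,
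$$\text{every ball of radius $199t$ contains the anchors of fewer than $R$ survivors from }F_t.\tag{4}$$

*Step 3. Kinks and forks.* The *strand* $A_e$ of a survivor $e\in F_t$ is the maximal arc through $a_e$ that stays within distance $3t$ of $a_e$. If it contains an end of the curve, leave $e$ for Step 4. Otherwise both ends of $A_e$ are at distance exactly $3t$ from $a_e$, and there are three cases.

(a) *Kink:* $\operatorname{diam}A_e<6t-\epsilon t/4$. Delete from $A_e$ the points at $\hat\mu$-distance less than $\epsilon t/16$ from $a_e$. The two remaining arcs form a gadget. They are at $\hat\mu$-distance at least $\epsilon t/16$. Their diameters sum to at least $6t-\epsilon t/8$, which exceeds the diameter of the gadget by at least $\epsilon t/8$.

(b) *Fork:* $e$ is not a kink, and $b_e$ is at distance at least $\epsilon t$ from $A_e$. Form a gadget from $A_e$ and an arc of diameter $\epsilon t/2$ at $b_e$. These arcs are at distance at least $\epsilon t/2$. Their diameters sum to at least $6t+\epsilon t/4$. Both lie within distance $3t$ of $a_e$, so the gadget has diameter at most $6t$.

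(c) *Candidate:* $e$ is neither a kink nor a fork. Some point $q\in A_e$ is within distance $\epsilon t$ of $b_e$. Let $p_e$ be the last vertex on the arc from $a_e$ to $q$.

Declare all kinks and forks paid. By (4), the survivors of each scale can be colored with $R$ colors so that anchors of the same color are more than $7t$ apart. Their gadgets are then more than $t$ apart.

Apply Lemma 4.3 to the kinks of each color with $\sigma=\hat\mu$, and to the forks of each color with $\sigma=\mu$. The total payment is again $\epsilon^{-O(1)}\mu(P)$.

*Step 4. Marks.* Place weighted marks on vertices as follows:

- weight $\mu(P)$ at both ends of $P$;
- weight $\mu(g)/\epsilon$ at both ends of each edge $g$ of $P$;
- weight $\epsilon\mu(e)/R$ at $a_e$ and at $p_e$, for each candidate $e$.

Declare a survivor in $F_t$ paid if a mark of weight at least $t$ is within distance $199t$ of its anchor. By (4), a mark of weight $w$ causes payments of at most $\sum_{t\le w}2tR\le4Rw$. The total for this step is at most $8\epsilon\mu(F)+\epsilon^{-O(1)}\mu(P)$.

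Every survivor whose strand contains an end of the curve has now been paid. So the edges still unclassified are candidates. Declare them local.

For a local edge $e\in F_t$, the point $q$ of case (c) is within distance $\epsilon t$ of $p_e$. Otherwise $q$ lies on an edge of $P$ longer than $\epsilon t$. Then $p_e$ carries a mark of weight greater than $t$, and $e$ would be paid. Hence $\mu(b_ep_e)\le2\epsilon\mu(e)$.

Adding the four contributions $4\epsilon$, $2\epsilon$, $8\epsilon$ and $2\epsilon$ to the coefficient of $\mu(F)$ gives (i). Property (ii) holds because $[a_e,p_e]\subseteq A_e$.

For (iii), consider the local edges it counts. If such an edge is in $F_t$ then $|I|_\mu\le192t$, so its anchor is within distance $195t$ of every vertex of $I$. By (4) there are fewer than $R$ such edges for each scale.

Let $t$ be the smallest scale that occurs. Each counted edge $e$ has put a mark of weight $\epsilon\mu(e)/R$ in $I$. That weight is less than $t$, since a counted edge of scale $t$ was not paid. So at most $1+\log_2(R/\epsilon)$ scales occur, which proves (iii). □

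### All cuts at once

A minimax argument would give a random plan whose expected bill is small on every cut. That is not enough for Lemma 4.2, which needs all the plans to refer to one metric. A fixed point provides both properties.

**Lemma 4.6** *There are a metric $\mu$ and a random plan with finite support such that the following hold. Each plan in the support satisfies Lemma 4.5 for some metric between $\mu/2$ and $2\mu$. Every $S\subseteq V$ satisfies*
$$\mathbf E\,\mu_S(\text{bill})\le\beta(S),\qquad\text{where }\beta(S)=16\epsilon\mu_S(F)+(D+2)\mu_S(P).$$

**Proof:** Let $S$ range over the nonempty proper subsets of $V$. Put $h_S=16\epsilon\mu_S(F)+(D+1)\mu_S(P)$, and choose $\nu>0$ with $\nu\sum h_S\le1$. Let $\Delta$ be the simplex of probability vectors $q=(q_S)$. Each $q$ defines a metric
$$\mu^q=\sum_S(q_S+\nu)\mu_S,$$
with all distances positive.

Take a plan for $\mu^q$ from Lemma 4.5. For all $q'$ in some open neighborhood of $q$, the metric $\mu^{q'}$ is within a factor 2 of $\mu^q$, and this plan satisfies
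$$\sum_S(q'_S+\nu)(\mu_S(\text{bill})-h_S)<0.$$
Choose finitely many of these neighborhoods that cover $\Delta$, and a continuous partition of unity subordinate to them. This defines a random plan for each $q\in\Delta$.

Let $L_S(q)=\mathbf E\,\mu_S(\text{bill})-h_S$ for that random plan. The function $L$ is continuous, and $\sum(q_S+\nu)L_S(q)<0$. Since $L_S\ge-h_S$, we get $q\cdot L(q)<1$.

Map $q$ to the point of $\Delta$ nearest to $q+L(q)$. Brouwer's theorem gives a fixed point $q$. It satisfies $(q'-q)\cdot L(q)\le0$ for all $q'\in\Delta$. Therefore $L_S(q)\le q\cdot L(q)<1\le\mu_S(P)$ for every $S$. Take $\mu=\mu^q$ and the random plan for $q$. □

**Proof of Theorem 4.1:** Take the random plan of Lemma 4.6. In any plan an edge has one of four types: paid, dense, or local with one of its two ends as anchor. Give each edge a type that it has with probability at least $1/4$. We sign the three resulting classes separately.

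*Paid edges.* Sign them arbitrarily. At most $4\beta(S)$ of them cross $S$.

*Dense edges.* Let $\Lambda$ be the Laplacian of $F+\mathbf EH$, and let $v_e$ be the signed incidence vector of $e$. Whenever $e$ is dense in a plan, $v_ev_e^T$ is at most $4\epsilon^2$ times the Laplacian of $F+H$ in the semidefinite order. Taking expectations gives $v_ev_e^T\preceq16\epsilon^2\Lambda$.

Work on the range of $\Lambda$. The vectors $u_e=\Lambda^{-1/2}v_e$ satisfy $\|u_e\|\le4\epsilon$ and $\sum u_eu_e^T\preceq I$. The matrix signing theorem gives signs whose sum over the cut $S$ has absolute value at most
$$16\epsilon\,(\mu_S(F)+\mathbf E\,\mu_S(H))\le16\epsilon\mu_S(F)+16\beta(S).$$

*Local edges.* The anchor $a_e$ is now fixed. Give $p_e$ its distribution conditioned on the chosen type, and put $s_e=24\mu(e)$. Each plan was made for a metric $\mu'$ within a factor 2 of $\mu$. So Lemma 4.5(ii) gives $|[a_e,p_e]|_\mu\le s_e$.

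Also $s_e\ge|I|_\mu$ implies $96\mu'(e)\ge|I|_{\mu'}$. By Lemma 4.5(iii), the hypothesis of Lemma 4.2 holds with $4D$ in place of $D$. Use the signs it provides. Since $|\mu_S(e)-\mu_S(a_ep_e)|\le\mu_S(b_ep_e)$, their sum over the cut $S$ has absolute value at most $28D\mu_S(P)+4\beta(S)$.

The three bounds add up to $O(\epsilon)\mu_S(F)+\epsilon^{-O(1)}\mu_S(P)$. □

## 5 Mixed Graphs

This section shows that Theorem 3.1 does not extend to the two settings of [6]. In the mixed version of $(LP)$, the directed edges alone must form a circulation, and an undirected edge counts toward the in-degree of every set it crosses.

**Theorem 5.1** *The mixed version of $(LP)$ has integrality gap $\Omega(\log n)$, even for $r\equiv1$. The same holds for the directed version when $f$ is replaced by a crossing supermodular function on a crossing family.*

**Proof:** We encode the standard set cover gap instance. Let $i$ and $j$ range over the nonzero vectors of $\mathbf F_2^q$. Create a root, and a vertex $(i,j)$ whenever $i\cdot j=1$. Thus $n<4^q$. For each $j$, add a directed cycle of total cost 1 through the root and all vertices $(i,j)$. Let $X_i$ consist of the vertices with first coordinate $i$.

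A circulation is constant on each of these cycles. Giving every cycle weight $2^{1-q}$ costs less than 2. It gives in-degree at least 1 to every nonempty union of sets $X_i$. On the other hand, any $q-1$ vectors $j$ are all orthogonal to some $i$. So an integral circulation that enters every $X_i$ costs at least $q$.

The sets $X_i$ are disjoint. Hence they form a crossing family, on which the constant function 1 is crossing supermodular. This proves the second assertion.

For the first, join the vertices of each $X_i$ by a tree of undirected edges of cost 0, and take $r\equiv1$. These edges cover every cut that splits some $X_i$. The fractional circulation covers all other cuts. An integral solution must still enter each $X_i$ by a directed edge, so the gap exceeds $q/2$. □
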